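# A Short Proof of Output-Feedback Stabilization Criteria for Aperiodic Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holicki and Scherer characterized, by clock-dependent linear matrix inequalities (LMIs), when a linear impulsive system with a range dwell-time admits a clock-dependent dynamic output-feedback controller whose closed loop has a clock-dependent quadratic stability certificate. We give a short, self-contained proof of both directions of this theorem, for controllers of any order. It replaces the convexifying parameter transformation by the classical separation argument: both sides of the equivalence reduce to the same two uncoupled LMIs. Their elimination criterion and their sufficient criterion for controllers with constant matrices follow as well. The argument concerns stabilization and does not cover performance specifications.

## 1. Introduction

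Impulsive systems combine a differential equation with resets of the state, and they include sampled-data loops as a special case. If the time between two resets is only known to lie in an interval, stability can be certified by a quadratic Lyapunov function that depends on the time since the last reset. Briat (2013) developed such clock-dependent conditions for analysis and state-feedback design.

This paper concerns the output-feedback counterpart, which is Theorem 3 of Holicki and Scherer (2020). It states that a controller with a closed-loop certificate of this kind exists exactly when certain coupled LMIs are feasible. Their proof adapts the parameter transformation of Scherer (1996) and Masubuchi et al. (1998). It factorizes $I-XY$ differentiably in the clock, transforms the flow and jump parameters of the controller, and compensates for the derivatives of the factors. Necessity is left to a reversal of these steps, which requires a rank condition at every clock value (see Section 5).

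Our proof needs none of this. It uses a single observation: a positive definite block matrix has positive definite diagonal blocks, and the converse holds once the off-diagonal blocks are small. They can be made small in the synthesis LMIs by scaling the decision variables, and in the closed loop by scaling the plant state.

The idea of separation is not ours. Lu et al. (1996) reduce output-feedback stabilization of systems in linear fractional form to separate LMIs for state feedback and observation, and Blanchini et al. (2009) prove a separation principle for switching systems. These are the closest precedents for our method. Separation-based or geometric designs for impulsive systems appear in Medina and Lawrence (2010) and Lawrence (2012). Weighting the two parts of a Lyapunov function for a cascade is standard, as is the substitution $M=FY$ (Bernussou et al. (1989)), which Briat (2013) uses with a clock. Our contribution is to show that these elementary devices give the exact statements of Holicki and Scherer, including feasibility of their coupled LMIs.

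**Outline.** Section 2 recalls the certificates and proves the one lemma we need. Section 3 states the synthesis results, and Section 4 specializes them to sampled-data systems. Section 5 illustrates the necessity argument. The theorems are proved in the appendix.

**Notation.** We write $\operatorname{He}(R):=R+R^T$, and $R^+$ is the Moore–Penrose inverse. Matrix-valued maps with subscript $J$ are defined on $[T_{\min},T_{\max}]$, and other clock-dependent maps on $[0,T_{\max}]$. Products, inverses and inequalities are pointwise on the common domain. The maps $P,X,Y,Z$ take symmetric values.

## 2. Analysis

Fix $0<T_{\min}<T_{\max}<\infty$ and impulse instants $0=t_0<t_1<\dots$ with

$$t_k-t_{k-1}\in[T_{\min},T_{\max}]\quad\text{for all }k\ge1. \tag{1}$$

The clock is $\theta(t):=t-t_k$ on $[t_k,t_{k+1})$. For continuous $A$ and $A_J$, consider

$$\dot x(t)=A(\theta(t))x(t),\qquad x(t_k)=A_J(\theta(t_k^-))x(t_k^-). \tag{2}$$

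We call a continuously differentiable $P$ a *certificate* for $(A,A_J)$ if

$$P\succ0,\qquad \dot P+\operatorname{He}(PA)\prec0,\qquad A_J^TP(0)A_J\prec P. \tag{3}$$

These are the analysis LMIs of Holicki and Scherer (2020), which go back to Briat (2013). They make $x^TP(\theta)x$ decay exponentially along the flow and not increase at jumps. Hence (2) is exponentially stable, uniformly over all sequences with (1).

To treat flow and jumps together, define for continuous $P,Z,R,R_J$ the map

$$\Phi(P,Z,R,R_J)(\sigma,\tau):=\operatorname{diag}\left(P(\sigma),\ -Z(\sigma)-\operatorname{He}R(\sigma),\ \begin{pmatrix}P(\tau)&R_J(\tau)^T\\R_J(\tau)&P(0)\end{pmatrix}\right) \tag{4}$$

on the compact set $[0,T_{\max}]\times[T_{\min},T_{\max}]$. It depends linearly on $(P,Z,R,R_J)$. By a Schur complement, (3) is equivalent to

$$\Phi(P,\ \dot P,\ PA,\ P(0)A_J)\succ0. \tag{5a}$$

For $Q:=P^{-1}$ we have $Q\dot PQ=-\dot Q$. A congruence with $\operatorname{diag}(Q(\sigma),Q(\sigma),Q(\tau),Q(0))$ thus shows that (5a) is equivalent to

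$$\Phi(Q,\ -\dot Q,\ AQ,\ A_JQ)\succ0. \tag{5b}$$

**Lemma 1.** *Partition all arguments of $\Phi$ in the same way into $2\times2$ blocks with square diagonal blocks. Let $\Phi_i$ be $\Phi$ evaluated at the $(i,i)$ blocks. Let $\Phi^\varepsilon$ be $\Phi$ evaluated after the off-diagonal blocks of all arguments are multiplied by $\varepsilon$.*

*(a) If $\Phi\succ0$, then $\Phi_1\succ0$ and $\Phi_2\succ0$.*

*(b) If $\Phi_1\succ0$ and $\Phi_2\succ0$, then $\Phi^\varepsilon\succ0$ for all sufficiently small $\varepsilon>0$.*

**Proof.** A fixed permutation of rows and columns turns $\Phi^\varepsilon$ into

$$\begin{pmatrix}\Phi_1&\varepsilon\Psi\\\varepsilon\Psi^T&\Phi_2\end{pmatrix},$$

where $\Psi$ is continuous and independent of $\varepsilon$. Taking $\varepsilon=1$ gives (a). In (b), compactness yields $\delta,c>0$ with $\Phi_i\succeq\delta I$ and $\|\Psi\|\le c$, so any $\varepsilon<\delta/c$ works. ∎

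## 3. Synthesis

### 3.1 Impulsive LTV Controller Design

Consider a plant with state in $\mathbb R^n$ and constant real matrices,

$$\begin{aligned}\dot x&=Ax+Bu,& y&=Cx,\\ x(t_k)&=A_Jx(t_k^-)+B_Ju_J(k),\quad& y_J(k)&=C_Jx(t_k^-).\end{aligned} \tag{6}$$

An impulsive linear time-varying (LTV) controller has any finite order and the form

$$\begin{pmatrix}\dot x_c\\u\end{pmatrix}=\begin{pmatrix}A^c&B^c\\C^c&D^c\end{pmatrix}\begin{pmatrix}x_c\\y\end{pmatrix},\qquad \begin{pmatrix}x_c(t_k)\\u_J(k)\end{pmatrix}=\begin{pmatrix}A_J^c&B_J^c\\C_J^c&D_J^c\end{pmatrix}\begin{pmatrix}x_c(t_k^-)\\y_J(k)\end{pmatrix}. \tag{7}$$

Its matrices are continuous maps, evaluated at $\theta(t)$ in the flow and at $\theta(t_k^-)$ in the jump. The closed loop has the form (2) with

$$\mathcal A=\begin{pmatrix}A+BD^cC&BC^c\\B^cC&A^c\end{pmatrix},\qquad \mathcal A_J=\begin{pmatrix}A_J+B_JD_J^cC_J&B_JC_J^c\\B_J^cC_J&A_J^c\end{pmatrix}. \tag{8}$$

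The decision variables are continuously differentiable $n\times n$ maps $X,Y$ and continuous maps $K,L,M,N,K_J,L_J,M_J,N_J$. They enter through

$$\begin{gathered}\mathbf X:=\begin{pmatrix}Y&I\\I&X\end{pmatrix},\qquad \mathbf Z:=\begin{pmatrix}-\dot Y&0\\0&\dot X\end{pmatrix},\qquad \mathbf A:=\begin{pmatrix}AY+BM&A+BNC\\K&XA+LC\end{pmatrix},\\ \mathbf A_J:=\begin{pmatrix}A_JY+B_JM_J&A_J+B_JN_JC_J\\K_J&X(0)A_J+L_JC_J\end{pmatrix}.\end{gathered} \tag{9}$$

The equivalence of (i) and (ii) below is Theorem 3 of Holicki and Scherer (2020). The three diagonal blocks in (4) turn (10) into their three synthesis LMIs.

**Theorem 2.** *The following statements are equivalent.*

*(i) There is a controller (7) for (6) such that $(\mathcal A,\mathcal A_J)$ has a certificate.*

*(ii) The following inequality is feasible:*

$$\Phi(\mathbf X,\mathbf Z,\mathbf A,\mathbf A_J)\succ0. \tag{10}$$

*(iii) The following two uncoupled inequalities are feasible:*

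$$\Phi(Y,\ -\dot Y,\ AY+BM,\ A_JY+B_JM_J)\succ0, \tag{11a}$$

$$\Phi(X,\ \dot X,\ XA+LC,\ X(0)A_J+L_JC_J)\succ0. \tag{11b}$$

The proof shows that every solution of (10) or (11) yields (i) with the observer-based controller of order $n$ given by

$$\begin{pmatrix}A^c&B^c\\C^c&D^c\end{pmatrix}=\begin{pmatrix}A+BF+\Lambda C&-\Lambda\\F&0\end{pmatrix},\quad \begin{pmatrix}A_J^c&B_J^c\\C_J^c&D_J^c\end{pmatrix}=\begin{pmatrix}A_J+B_JF_J+\Lambda_JC_J&-\Lambda_J\\F_J&0\end{pmatrix} \tag{12}$$

and the gains

$$F:=MY^{-1},\quad F_J:=M_JY^{-1},\quad \Lambda:=X^{-1}L,\quad \Lambda_J:=X(0)^{-1}L_J. \tag{13}$$

No derivative of $X$ or $Y$ appears in these formulas.

The next result is Theorem 4 of Holicki and Scherer (2020). They obtain it from the elimination lemma (Gahinet and Apkarian (1994)) and the selection theorem of Michael (1956). Starting from (iii), we can write down continuous gains directly and need neither.

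**Theorem 3.** *Let the columns of $U,V,U_J,V_J$ be bases of $\ker B^T$, $\ker C$, $\ker B_J^T$, $\ker C_J$. Statement (i) holds if and only if there are continuously differentiable $X,Y$ with $\mathbf X\succ0$ and*

$$V^T\big(\dot X+\operatorname{He}(XA)\big)V\prec0,\qquad V_J^T\big(A_J^TX(0)A_J-X\big)V_J\prec0, \tag{14a}$$

$$U^T\big({-\dot Y}+\operatorname{He}(AY)\big)U\prec0,\qquad U_J^T\big(A_JYA_J^T-Y(0)\big)U_J\prec0. \tag{14b}$$

*The left inequalities are imposed on $[0,T_{\max}]$ and the right ones on $[T_{\min},T_{\max}]$. Those for a trivial kernel are void. The equivalence remains true if $\mathbf X\succ0$ is replaced by $X\succ0$, $Y\succ0$.*

**Remark 4.** Our scaling does not preserve a prescribed performance level, and $X,Y$ need not reappear as blocks of the closed-loop certificate and its inverse. Neither property is part of the theorems. For the performance extensions that Holicki and Scherer mention, the parameter transformation remains the appropriate tool.

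### 3.2 Impulsive LTI Controller Design

For controllers with constant matrices, Holicki and Scherer use an analysis test with slack variables. Given $\rho>0$, a continuously differentiable $P$ and constant $G,G_J,R,R_J$, let $\Theta(P,G,G_J,R,R_J)(\sigma,\tau)$ be the block-diagonal matrix with blocks

$$P(\sigma),\quad -\begin{pmatrix}\dot P(\sigma)+\operatorname{He}R&P(\sigma)+\rho R^T-G\\P(\sigma)+\rho R-G^T&-\rho\operatorname{He}G\end{pmatrix},\quad \begin{pmatrix}P(\tau)&-R_J^T\\-R_J&\operatorname{He}G_J-P(0)\end{pmatrix}.$$

The test asks for a continuously differentiable symmetric $\mathcal X$ and constant $\mathcal G,\mathcal G_J$ with

$$\Theta(\mathcal X,\mathcal G,\mathcal G_J,\mathcal G\mathcal A,\mathcal G_J\mathcal A_J)\succ0. \tag{15}$$

Restricting the last two blocks to the ranges of $\binom{I}{\mathcal A}$ and $\binom{I}{\mathcal A_J}$ shows that $\mathcal X$ is then a certificate. Our argument also proves their Theorem 6, which is the following sufficient condition.

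**Theorem 5.** *Suppose that $\rho>0$, a continuously differentiable $2n\times2n$ map $P$ and constant matrices $G,H,S,G_J,S_J,K,L,M,N,K_J,L_J,M_J,N_J$ satisfy $\Theta(P,\mathbf G,\mathbf G_J,\mathbf R,\mathbf R_J)\succ0$, where*

$$\mathbf G:=\begin{pmatrix}H&I\\S&G\end{pmatrix},\qquad \mathbf R:=\begin{pmatrix}AH+BM&A+BNC\\K&GA+LC\end{pmatrix},$$

$$\mathbf G_J:=\begin{pmatrix}H&I\\S_J&G_J\end{pmatrix},\qquad \mathbf R_J:=\begin{pmatrix}A_JH+B_JM_J&A_J+B_JN_JC_J\\K_J&G_JA_J+L_JC_J\end{pmatrix}.$$

*Then (15) is feasible for some controller (7) with constant matrices.*

## 4. Application to Sampled-Data Systems

Let $\dot x=Ax+Bu$ be measured through $y_J(k)=C_Jx(t_k^-)$, with $u$ held constant between sampling instants that satisfy (1). With state $(x,u)$, this is a plant (6) whose flow has zero input and output matrices and whose remaining data are

$$\hat A=\begin{pmatrix}A&B\\0&0\end{pmatrix},\quad \hat A_J=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad \hat B_J=\begin{pmatrix}0\\I\end{pmatrix},\quad \hat C_J=\begin{pmatrix}C_J&0\end{pmatrix}.$$

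Inserting these data into Theorem 3 gives Corollary 7 of Holicki and Scherer (2020). In this case our proof of Theorem 3 produces $F=0$, $\Lambda=0$ and a constant $F_J$. So whenever (i) holds, the controller can be taken to flow as $\dot x_c=\hat Ax_c$, and $\Lambda_J$ is the only gain that depends on the last sampling interval.

## 5. Example

We illustrate why necessity in Theorem 2 does not follow by literally reversing the parameter transformation. Take $n=1$, $T_{\max}=1$, $A=-1$ and $A_J=0$. Use the first-order controller with $A^c=-1$ and all other matrices zero, so that $\mathcal A=-I$ and $\mathcal A_J=0$. Then

$$\mathcal X(\tau)=\begin{pmatrix}2&s\\s&2\end{pmatrix},\qquad s:=\tau-\tfrac12,$$

is a certificate, because $\mathcal X\succeq\frac32I$ and $\|\dot{\mathcal X}\|=1$.

The upper left entries of $\mathcal X$ and $\mathcal X^{-1}$ are $X=2$ and $Y=2/(4-s^2)$. Hence $\mathbf X$ is singular where the off-diagonal entry of $\mathcal X$ vanishes. That entry changes sign, so no uniformly small perturbation of $\mathcal X$ removes its zero, and a further argument is needed.

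In our proof this case needs no separate treatment. The same $X,Y$ satisfy (11) with all other variables zero, and $X/\varepsilon$, $Y/\varepsilon$ satisfy (10) for small $\varepsilon>0$.

## 6. Conclusion

Under a range dwell-time condition, the coupled stabilization LMIs of Holicki and Scherer are feasible exactly when their two diagonal parts are. These parts are a state-feedback and an observer problem. This yields an elementary proof of their main theorem and a controller formula without derivatives. Their other two synthesis theorems follow from the same reduction.

## References

Bernussou, J., Peres, P.L.D., and Geromel, J.C. (1989). A linear programming oriented procedure for quadratic stabilization of uncertain systems. *Syst. Control Lett.*, 13(1), 65–72.

Blanchini, F., Miani, S., and Mesquine, F. (2009). A separation principle for linear switching systems and parametrization of all stabilizing controllers. *IEEE Trans. Autom. Control*, 54(2), 279–292.

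Briat, C. (2013). Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. *Automatica*, 49(11), 3449–3457.

Finsler, P. (1937). Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.*, 9, 188–192.

Gahinet, P. and Apkarian, P. (1994). A linear matrix inequality approach to $H_\infty$ control. *Int. J. Robust Nonlin.*, 4, 421–448.

Holicki, T. and Scherer, C.W. (2020). Output-feedback synthesis for a class of aperiodic impulsive systems. *IFAC-PapersOnLine*. doi:10.1016/j.ifacol.2020.12.981. arXiv:1910.03486.

Lawrence, D.A. (2012). On output feedback stabilization for linear impulsive systems. In *Proc. Amer. Control Conf.*

Lu, W.M., Zhou, K., and Doyle, J.C. (1996). Stabilization of uncertain linear systems: An LFT approach. *IEEE Trans. Autom. Control*, 41(1), 50–65.

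Masubuchi, I., Ohara, A., and Suda, N. (1998). LMI-based controller synthesis: A unified formulation and solution. *Int. J. Robust Nonlin.*, 8(8), 669–686.

Medina, E.A. and Lawrence, D.A. (2010). Output feedback stabilization for linear impulsive systems. In *Proc. Amer. Control Conf.*

Michael, E. (1956). Continuous selections. I. *Ann. Math.*, 63(2), 361–382.

Scherer, C.W. (1996). Mixed $H_2/H_\infty$ control for time-varying and linear parametrically-varying systems. *Int. J. Robust Nonlin.*, 6(9–10), 929–952.

## Appendix A. Technical Proofs

### Proof of Theorem 2

**Step 1: (ii) ⇔ (iii).** The arguments in (11a) and (11b) are the diagonal blocks of (9). So (10) implies (11) by Lemma 1(a).

Conversely, assume (11) and set $K,N,K_J,N_J$ to zero. The off-diagonal blocks in (9) then contain no variables, while the diagonal blocks are linear in $(X,Y,L,M,L_J,M_J)$. Dividing these six variables by $\varepsilon$ therefore turns the left side of (10) into $\varepsilon^{-1}\Phi^\varepsilon$. By Lemma 1(b), this is positive definite for small $\varepsilon>0$.

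**Step 2: (i) ⇒ (iii).** Partition a certificate and its inverse according to (8) as

$$\mathcal X=\begin{pmatrix}X&X_{12}\\X_{12}^T&X_{22}\end{pmatrix},\qquad \mathcal X^{-1}=\begin{pmatrix}Y&Y_{21}^T\\Y_{21}&Y_{22}\end{pmatrix}.$$

The upper left blocks of $\mathcal X\mathcal A$, $\mathcal X(0)\mathcal A_J$, $\mathcal A\mathcal X^{-1}$ and $\mathcal A_J\mathcal X^{-1}$ are, in this order,

$$\begin{aligned}&XA+LC&&\text{with }L:=XBD^c+X_{12}B^c,\\ &X(0)A_J+L_JC_J&&\text{with }L_J:=X(0)B_JD_J^c+X_{12}(0)B_J^c,\\ &AY+BM&&\text{with }M:=D^cCY+C^cY_{21},\\ &A_JY+B_JM_J&&\text{with }M_J:=D_J^cC_JY+C_J^cY_{21}.\end{aligned}$$

These maps are continuous, and $X,Y$ are continuously differentiable. Lemma 1(a), applied to (5a) and (5b) for the closed loop, gives (11b) and (11a).

**Step 3: (iii) ⇒ (i).** Take the gains (13). By (5b), inequality (11a) says that $Y^{-1}$ is a certificate for $(A+BF,\,A_J+B_JF_J)$. By (5a), inequality (11b) says that $X$ is one for $(A+\Lambda C,\,A_J+\Lambda_JC_J)$.

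Close the loop with (12) and pass to the coordinates $(\varepsilon x,\,x_c-x)$ by the constant matrix $T:=\left(\begin{smallmatrix}\varepsilon I&0\\-I&I\end{smallmatrix}\right)$. Then

$$T\mathcal AT^{-1}=\begin{pmatrix}A+BF&\varepsilon BF\\0&A+\Lambda C\end{pmatrix},\qquad T\mathcal A_JT^{-1}=\begin{pmatrix}A_J+B_JF_J&\varepsilon B_JF_J\\0&A_J+\Lambda_JC_J\end{pmatrix}. \tag{A.1}$$

By Lemma 1(b), $P:=\operatorname{diag}(Y^{-1},X)$ satisfies (5a) for this pair if $\varepsilon>0$ is small. Hence $T^TPT$ is a certificate for $(\mathcal A,\mathcal A_J)$. ∎

### Proof of Theorem 3

If $X,Y\succ0$, multiplying both by a large constant achieves $\mathbf X\succ0$ and preserves (14). By Theorem 2, it thus suffices to show, for fixed $X,Y\succ0$, that (11) is solvable if and only if (14) holds. With (13) and Schur complements, (11) reads

$$\dot X+\operatorname{He}(XA+LC)\prec0,\qquad (A_J+\Lambda_JC_J)^TX(0)(A_J+\Lambda_JC_J)\prec X, \tag{A.2}$$

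$$-\dot Y+\operatorname{He}(AY+BM)\prec0,\qquad (A_J+B_JF_J)Y(A_J+B_JF_J)^T\prec Y(0). \tag{A.3}$$

Restricting these inequalities to the four kernels gives (14). Conversely, assume (14).

**Step 1: Flow gains.** We use the argument behind the lemma of Finsler (1937), uniformly in the clock. The pairs $(\tau,v)$ with $\|v\|=1$ and $v^T(\dot X+\operatorname{He}(XA))(\tau)v\ge0$ form a compact set. By (14a), $Cv\ne0$ on this set, so $\|Cv\|$ is bounded away from zero there. Hence $L:=-rC^T$ satisfies the first inequality in (A.2) for large $r$. In the same way, $M:=-rB^T$ satisfies the first one in (A.3).

**Step 2: Jump gains.** Let $\Pi:=V_J(V_J^TXV_J)^{-1}V_J^TX$ be the $X$-orthogonal projector onto $\ker C_J$, with $\Pi:=0$ if the kernel is trivial. Since $\Pi-I$ vanishes on $\ker C_J$, the continuous map $\Lambda_J:=A_J(\Pi-I)C_J^+$ satisfies $A_J+\Lambda_JC_J=A_J\Pi$. For $v\neq0$, (14a) and orthogonality give

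$$(A_J\Pi v)^TX(0)(A_J\Pi v)\le(\Pi v)^TX(\Pi v)\le v^TXv.$$

The first inequality is strict if $\Pi v\ne0$, and the second is strict otherwise. This completes (A.2).

The same argument with $(A_J^T,B_J^T,U_J,Y(0),Y)$ in place of $(A_J,C_J,V_J,X,X(0))$ yields a constant $F_J^T$ that completes (A.3). Finally, set $L_J:=X(0)\Lambda_J$ and $M_J:=F_JY$. ∎

### Proof of Theorem 5

Every block of $\Theta$ is a linear combination of values of its arguments, their transposes and $\dot P$. Hence Lemma 1 holds for $\Theta$ with the same proof. Moreover, replacing every argument $W$ by $D^TWD$, for a constant nonsingular $D$, is a congruence of $\Theta$.

Let $P_1,P_2$ be the diagonal blocks of $P$. Lemma 1(a) gives

$$\Theta(P_1,H,H,\,AH+BM,\,A_JH+B_JM_J)\succ0,$$

$$\Theta(P_2,G,G_J,\,GA+LC,\,G_JA_J+L_JC_J)\succ0.$$

In particular $\operatorname{He}H$, $\operatorname{He}G$ and $\operatorname{He}G_J$ are positive definite, so $H,G,G_J$ are nonsingular. Use the controller (12) with the constant gains

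$$F:=MH^{-1},\quad F_J:=M_JH^{-1},\quad \Lambda:=G^{-1}L,\quad \Lambda_J:=G_J^{-1}L_J.$$

The congruence with $D=H^{-1}$ turns the first inequality into

$$\Theta\big(H^{-T}P_1H^{-1},\,H^{-T},\,H^{-T},\,H^{-T}(A+BF),\,H^{-T}(A_J+B_JF_J)\big)\succ0.$$

By Lemma 1(b), the pair (A.1) satisfies (15) for small $\varepsilon>0$ with

$$\mathcal X=\operatorname{diag}(H^{-T}P_1H^{-1},P_2),\quad \mathcal G=\operatorname{diag}(H^{-T},G),\quad \mathcal G_J=\operatorname{diag}(H^{-T},G_J).$$

The congruence with $D=T$ then gives (15) for $(\mathcal A,\mathcal A_J)$. ∎
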